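# EXACT GLOBAL MINIMIZATION OF CARDINALITY-PENALIZED $\ell_1$ REGRESSION WITH ISOTROPIC RANDOM DESIGN AND NO SIGNAL STRENGTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a global minimizer of sparse regression with the $\ell_1$ loss and the cardinality penalty can be computed. The $m$ rows of the design are independent, isotropic and sub-Gaussian, the noise has a regular density with median zero, and the true vector in $\mathbb R^n$ has at most $s$ nonzero entries and norm at most $m$. The penalty parameter is $\lambda=\Theta/m$, with $\Theta$ at least a large constant times $\log(mn)$. No lower bound is imposed on the nonzero entries. Firstly, we prove that, with probability at least $1-\Theta^{c}sm^{-1/4}$ for an absolute constant $c$, the optimal support is the only support of size at most $2s$ that no single addition or deletion improves, and $O(n\log 2s)$ linear programs find it. For polylogarithmic $\Theta$, the problem is therefore solved exactly in polynomial time, with high probability, once $m\ge s^4\,\mathrm{polylog}(mn)$. Secondly, we show that the exponent 4 is sharp for this landscape: for Gaussian designs and $2\le s\le m^{1/4}\Theta^{-c}$, some true vector produces a nonoptimal such support with probability at least of order $s^2(\Theta m)^{-1/2}$. Finally, we show that exact minimization is NP-hard under randomized reductions if the covariance is only assumed to lie in a fixed neighborhood of the identity.

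**Key words.** nonsmooth convex regression; cardinality penalty; global minimizer; stepwise selection; average-case complexity.

**AMS subject classifications.** 90C26, 90C60, 62J07, 65K05

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$, and let $\|x\|_0$ count the nonzero entries of $x$. We consider

$$\min_{x\in\mathbb R^n}\ \mathcal F_{\ell_0}(x):=f(x)+\lambda\|x\|_0,\qquad f(x)=\frac1m\|Ax-b\|_1. \tag{1.1}$$

The loss resists outliers, and the penalty selects variables without shrinking them. Problems of this kind are NP-hard in general [14], and exact methods rely on mixed-integer programming [5, 7].

For convex Lipschitz losses, Bian and Chen [6] proved that a capped-$\ell_1$ relaxation has the same global minimizers as the cardinality penalty problem. Their smoothing proximal gradient algorithm converges to a local minimizer with a lower bound property, and accelerated methods followed [17, 19]. They left open how to choose a starting point that leads to a global minimizer or an oracle solution.

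The known statistical guarantees of this type that we are aware of take one of two routes. The first assumes that the nonzero entries of the true vector lie well above the noise level, and shows that an algorithm or a relaxation identifies the true support [8, 10, 15, 20]; see also [18]. The second uses a penalty whose concavity is dominated by the restricted curvature of a smooth loss [16]. Neither route gives the global minimizer of (1.1) when some entries are near the selection threshold. The optimal support is then random, it differs from the true support, and exponentially many supports can have nearly optimal values.

**Our focuses and contributions.** We treat this case for isotropic sub-Gaussian designs and independent noise with a regular density (Assumptions 1 and 2). Let the true vector have at most $s$ nonzero entries, and let $\Theta=m\lambda$ be at least a large constant times $\log(mn)$. Call a support *stable* if no single addition or deletion, followed by refitting, lowers the objective. Related notions for least squares appear in [9]. We prove three results.

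First, with probability at least $1-\Theta^{c}sm^{-1/4}$, the optimal support is the only stable support of size at most $2s$. A simple iteration started from $\ell_1$-penalized regression reaches it in $O(\log 2s)$ rounds (Theorem 3.5). To our knowledge, this is the first polynomial-time guarantee for the exact global minimizer of (1.1) with growing $s$ and no signal strength condition. It answers the computational question behind the open problem of [6] in this model, with an iteration on supports in place of the algorithm of [6].

Second, the scale $m\approx s^4$ is intrinsic. For Gaussian designs and $2\le s\le m^{1/4}\Theta^{-c}$, some true vector has a nonoptimal stable support with probability at least of order $s^2(\Theta m)^{-1/2}$ (Theorem 4.1).

Third, isotropy cannot be replaced by a condition number close to one unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 4.2).

Informally, the exponent comes from the kink of the loss. Deleting a borderline variable reverses about $m^{1/2}$ residual signs, and this changes the usefulness of every other variable by a relative amount $m^{-1/4}$, as in Bahadur's representation [2]. Meanwhile $s$ borderline variables leave a relative gap of about $1/s$ around the threshold.

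The proof uses the basis conditioning of Koenker and Bassett [11] and the isolation idea of [3, 13]. The main difficulty is that the optimal support depends on the data, and a union bound over $2^s$ supports loses a power of $s$. Lemma 3.4 avoids this loss by using the uniqueness to be proved to bound the expected number of candidate supports.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $A_j$ and $A^i$ for the rows and columns of $A$, and $\boldsymbol e_i$ for the unit vectors. For $S\subseteq\{1,\dots,n\}$, $\mathbb R^S$ is the space of vectors supported in $S$, and $x_S$ is the projection of $x$ onto it. The symbol $\triangle$ denotes symmetric difference, and $L=\log(mn)$.

## 2. Stable supports and their localization.

**Assumption 1.** *The rows $A_j$ are independent and identically distributed, $\mathbb E A_j^TA_j=I_n$, and $\mathbb E\exp((A_jv)^2/\sigma^2)\le2$ for every unit vector $v$.*

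**Assumption 2.** *We have $b=Ax^\star+\varepsilon$ with $\|x^\star\|_0\le s\le n$ and $\|x^\star\|\le m$. The $\varepsilon_j$ are independent and identically distributed, independent of $A$, and have median zero and $\mathbb E|\varepsilon_j|^{5/4}<\infty$. Their density $p$ is Lipschitz, with $p(0)>0$ and $\mathcal I:=\int (p')^2/p<\infty$.*

Gaussian, Laplace, logistic and Student $t_2$ noise are all admissible. Until subsection 4.2 we suppose that both assumptions hold and that

$$\Theta:=m\lambda\ge C_0L,\qquad \kappa:=sm^{-1/4}\le\Theta^{-c_*}. \tag{2.1}$$

Here $C_0$ is a large constant depending on $\sigma$ and $p$, and $c_*$ is a large absolute constant, fixed last. Constants $C$ depend only on $\sigma$ and $p$. We write $\alpha\preceq\beta$ if $\alpha\le\Theta^c\beta$ for an absolute constant $c$ that does not depend on $c_*$. Thus $C\preceq1$, $L\preceq1$, and any quantity $\preceq\kappa$ is as small as we wish.

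Multiplying $b$, $x^\star$ and $\lambda$ by $2p(0)$ only rescales (1.1), so we assume $p(0)=1/2$. This changes $\Theta$, the bound on $\|x^\star\|$ and the weight in (2.5) by constant factors, which do not affect the proofs. Put $\delta=\sqrt{2\lambda}$ and $\Psi(t)=2\mathbb P(\varepsilon_1\le t)-1$. Then $m^{-1/2}\le\delta\preceq m^{-1/2}$, $\Psi$ is Lipschitz, and

$$t\Psi(t)\ge C^{-1}\min\{t^2,|t|\},\qquad |\Psi(t)-\Psi(t')-(t-t')|\le C(|t|+|t'|)|t-t'|. \tag{2.2}$$

### 2.1. Stable supports.

Define

$$g(S)=\min_{x\in\mathbb R^S}f(x),\qquad V(S)=g(S)+\lambda|S|,\qquad \Delta_i(S)=g(S\setminus\{i\})-g(S\cup\{i\}).$$

We call $\Delta_i(S)$ the *gain* of $i$, and set $T(S)=\{i:\Delta_i(S)>\lambda\}$. When the columns in $S$ are independent, $x(S)$ denotes the lexicographically smallest minimizer of $f$ on $\mathbb R^S$. The support of a global minimizer of (1.1) minimizes $V$.

**Definition 2.1.** *A set $S$ is stable if $V(S\triangle\{i\})\ge V(S)$ for all $i$. Equivalently, $\Delta_i(S)\ge\lambda$ for $i\in S$ and $\Delta_i(S)\le\lambda$ for $i\notin S$.*

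Every $x(S)$ is a local minimizer of (1.1) in the Euclidean sense, so stability is a much stronger requirement.

### 2.2. Uniform estimates.

Let $\mathcal D$ be the set of matrices satisfying, for all $h$ with $\|h\|_0\le20s$,

$$\max_{j,i}|A_{ji}|\le C\sqrt L,\qquad \max_{i,i'}\Big|\Big(\tfrac1mA^TA-I_n\Big)_{ii'}\Big|\preceq m^{-1/2},\qquad \frac1m\sum_j(A_jh)^4\le C\|h\|^4. \tag{2.3}$$

Then $\mathbb P(A\in\mathcal D)\ge1-1/m$. Indeed, truncation and Hoeffding's inequality show that all empirical moments of orders two and four are within $\preceq m^{-1/2}$ of their means. The last condition follows because $m^{-1/2}\|h\|_1^4\le400\kappa^2\|h\|^4$.

For $A\in\mathcal D$ and such $h$, we have $\frac12\|h\|^2\le\frac1m\|Ah\|^2\le2\|h\|^2$. The inequality $\min\{t^2,|t|\}\ge t^2/\Lambda-t^4/\Lambda^3$, valid for $\Lambda\ge1$, then gives

$$\frac1m\sum_j\min\{(A_jh)^2,|A_jh|\}\ge C^{-1}\min\{\|h\|^2,\|h\|\}. \tag{2.4}$$

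The same bound holds in expectation for every $h\in\mathbb R^n$.

Our initial support is

$$S^0=\{i:|\tilde x_i|>\lambda\sqrt m\},\qquad \tilde x\in\arg\min_x\ f(x)+\sqrt\lambda\,\|x\|_1. \tag{2.5}$$

The next lemma is a standard estimate; compare [4, 7].

**Lemma 2.2.** *With probability at least $1-Cm^{-1/4}$, we have $f(x^\star)\le C$, every global minimizer of (1.1) has at most $2s$ nonzero entries, $|S^0|\le2s$, and $\|x^\star_{(S^0)^c}\|\le2\Theta\sqrt{s/m}$.*

*Proof.* The bound on $f(x^\star)$ follows from the von Bahr–Esseen inequality. Let $F=\mathbb Ef$ and $\gamma=C\sqrt{L/m}$. Apply symmetrization and the contraction principle [12, Theorem 4.12] to exponential moments, and take a union bound over dyadic values of $\|h\|_1$. With probability at least $1-1/m$,

$$|(f-F)(x^\star+h)-(f-F)(x^\star)|\le\gamma(\|h\|_1+1/m)\quad\text{whenever }\|h\|_1\le m. \tag{2.6}$$

Since $F(x^\star+h)-F(x^\star)=\mathbb E\int_0^{A_1h}\Psi$, there is $c_0>0$ such that

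$$f(x^\star+h)-f(x^\star)\ge c_0\|h\|^2-\gamma(\|h\|_1+1/m)\quad\text{if }\|h\|\le1,\ \|h\|_1\le m. \tag{2.7}$$

Let $x^\star+h$ be a global minimizer with $k$ nonzero entries. Then $\lambda k\le f(x^\star)+\lambda s$, so $\gamma^2(k+s)$ is small by (2.1). At $h/\|h\|$ the right side of (2.7) is at least $c_0/2>\lambda s$, and convexity gives $\|h\|<1$. Hence

$$\lambda(k-s)\le\frac{\gamma^2(k+s)}{4c_0}+\frac\gamma m\le\frac{\lambda(k+s)}3,$$

that is, $k\le2s$.

Let $U$ be the support of $x^\star$, and let $h=t(\tilde x-x^\star)$ with $t\in(0,1]$ be in the range of (2.7). Convexity, optimality of $\tilde x$ and $\gamma\le\sqrt\lambda/2$ give

$$c_0\|h\|^2+\tfrac12\sqrt\lambda\,\|h_{U^c}\|_1\le2\sqrt{s\lambda}\,\|h\|+\sqrt\lambda/m .$$

Thus $\|h\|\le C\sqrt{s\lambda}$ and $h$ is interior to that range, so we may take $t=1$. Both claims on $S^0$ follow from $\|\tilde x-x^\star\|\le C\sqrt{s\lambda}$. ∎

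From now on we fix $A\in\mathcal D$, and probabilities refer to $\varepsilon$ unless stated otherwise. The subgradients of $f$ at $x^\star+h$ are the vectors $G=-A^Tw/m$, where $w\in[-1,1]^m$ and $w_j=\operatorname{sign}(\varepsilon_j-A_jh)$ whenever this sign is nonzero. For any such $w$, put $\omega_j(h)=w_j+\Psi(A_jh)$.

**Lemma 2.3.** *There is an event $\mathcal E$, not depending on $x^\star$, with $\mathbb P(\mathcal E^c)\le(mn)^{-s}$, on which the following holds. For all $h,h',v$ with at most $10s$ nonzero entries, $\|h\|,\|h'\|\le m^2$ and $\|v\|=1$,*

$$\Big|\frac1m\sum_j(\omega_j(h)-\omega_j(h'))A_jv\Big|\le C\sqrt{\frac{sL\min\{1,\|h-h'\|\}}m}+C\frac{(sL)^{3/2}}m, \tag{2.8}$$

$$\Big|\frac1m\sum_j\omega_j(h)\,(A_jv)|A_jv|\Big|\preceq m^{-1/4}. \tag{2.9}$$

*Proof.* Take $m^{-4}$-nets for $h,h',v$, of total size $(mn)^{Cs}$. At net points the summands are independent and centered, and $|A_jv|\le C\sqrt{sL}$. The two signs in (2.8) differ with probability at most $\min\{1,C|A_j(h-h')|\}$. By (2.3) and the Cauchy–Schwarz inequality, the variance in (2.8) is at most $C\min\{1,\|h-h'\|\}/m$. Bernstein's inequality gives (2.8) on the nets, and Hoeffding's inequality gives (2.9) with the bound $C\sqrt{sL/m}$.

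With the required probability, every net point $h$ also has at most $CsL$ indices with $|\varepsilon_j-A_jh|\le m^{-3}$. Only these signs can change on passing to a neighboring point. They contribute at most $C(sL)^{3/2}/m$ to (2.8) and $C(sL)^2/m$ to (2.9). The remaining rounding errors are smaller. ∎

Let $Z=A^T\operatorname{sign}(\varepsilon)/m$, $y=x^\star+Z$ and $\mathcal Z=\{\|Z\|_\infty\le\delta/100\}$. By Hoeffding's inequality, $\mathbb P(\mathcal Z^c)\le1/m$.

Call $x$ *near* if $\|x\|_0\le4s$ and $\|x-x^\star\|\le r_0:=\Theta^2sm^{-1/2}$. On $\mathcal E$, for near points $x,x'$, subgradients $G,G'$ at these points, and $|J|\le4s$,

$$\|(G-G'-(x-x'))_J\|\preceq(s/m)^{1/2}\big(\|x-x'\|+m^{-1/2}\big)^{1/2}. \tag{2.10}$$

To see this, put $d=\|x-x'\|$. The centered part of $G-G'$ is controlled by (2.8). By (2.2) and (2.3), the remaining part differs from $x-x'$ on $J$ by $\preceq sm^{-1/2}d$, and $sd\preceq1$.

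Taking $x'=x^\star$ gives, for every near $x$,

$$\|(G-(x-y))_J\|\le\varrho,\qquad\text{where }\varrho\preceq\kappa m^{-1/2},\ \text{ so that }\varrho\le\delta/1000. \tag{2.11}$$

### 2.3. Localization.

**Lemma 2.4.** *Let $\mathcal L$ be an affine subspace, $z\in\mathcal L$ and $\epsilon>0$. Suppose that $\langle G,x-z\rangle\ge\|x-z\|^2-\epsilon\|x-z\|$ for all $x\in\mathcal L$ with $\|x-z\|\le3\epsilon$ and all $G\in\partial f(x)$. Then every minimizer of $f$ on $\mathcal L$ is within $2\epsilon$ of $z$, and $\min_{\mathcal L}f\ge f(z)-\epsilon^2/2$.*

*Proof.* Integration along segments gives $f(x)-f(z)\ge\frac12\|x-z\|^2-\epsilon\|x-z\|$ in the ball. This is positive beyond radius $2\epsilon$, and $f$ is convex. ∎

With $U$ the support of $x^\star$, define the deterministic sets

$$U_+=\{i:|x_i^\star|>3\delta\},\qquad M=U\setminus U_+,\qquad \mathcal C=\{S:U_+\subseteq S\subseteq U\}.$$

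Call $S$ *admissible* if $|S|\le2s$ and $\|x^\star_{S^c}\|\le r_0/2$. Every member of $\mathcal C$ is admissible.

**Proposition 2.5.** *The following statements hold on $\mathcal E\cap\mathcal Z$.*

(i) *Let $S$ be admissible and $i$ arbitrary. Then $\|x(J)-y_J\|\le2\varrho$ for $J=S$ and for $J=S\cup\{i\}$. If $|y_i|\le4\delta$, then $|\Delta_i(S)-y_i^2/2|\le\lambda/100$. Otherwise $\Delta_i(S)>\lambda$.*

(ii) *If $S$ is admissible, then $T(S)\in\mathcal C$.*

(iii) *If $f(x^\star)\le C$, then every stable support with at most $2s$ elements belongs to $\mathcal C$.*

*Proof.* (i). The first claim follows from (2.11) and Lemma 2.4. Let $J=S\cup\{i\}$ and $\phi(t)=\min\{f(x):x\in\mathbb R^J,\ x_i=t\}$. For $|t-y_i|\le4\delta$, apply Lemma 2.4 at $y_J$ and at $y_J+(t-y_i)\boldsymbol e_i$, and integrate (2.11) between these points. We get

$$|\phi(t)-g(J)-(t-y_i)^2/2|\le4\varrho\delta+\varrho^2/2\le\lambda/100 .$$

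Now use $\Delta_i(S)=\phi(0)-g(J)$ and, if $|y_i|>4\delta$, the convexity of $\phi$.

(ii). By (i), $\Delta_i(S)>\lambda$ for $i\in U_+$ and $\Delta_i(S)<\lambda$ for $i\notin U$.

(iii). By the strict inequalities just proved, it suffices to show that a stable $S$ with $|S|\le2s$ is admissible. Let $x=x(S)=x^\star+h$. Since $\|Ah\|_1/m\le f(0)+f(x^\star)\le Cm$, (2.4) gives $\|h\|\le Cm$.

Stability implies $f(x\pm\sqrt\lambda\,\boldsymbol e_i)\ge f(x)-\lambda$ for every $i$. Hence subgradients at these points satisfy $\pm G_i\ge-\sqrt\lambda$. Apply (2.8) with $h'=0$, together with $\mathcal Z$ and the Lipschitz continuity of $\Psi$. This gives $\|A^T\Psi(Ah)/m\|_\infty\le C\sqrt{s\lambda}$, where $\Psi$ acts entrywise.

Taking the inner product with $h$ and using (2.2) and (2.4), we obtain $\min\{1,\|h\|\}\le Cs\sqrt\lambda$. Therefore $\|x^\star_{S^c}\|\le\|h\|\le r_0/2$. ∎

## 3. The algorithm and its convergence to a global minimizer.

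### 3.1. Gain thresholding algorithm.

> **Algorithm 3.1** Gain thresholding
>
> **Input:** $A$, $b$, $\lambda$. Compute $S^0$ by (2.5) and set $k=0$.
>
> **Step 1.** Compute $S^{k+1}=T(S^k)$.
>
> **Step 2.** If $S^{k+1}=S^k$, output a minimizer of $f$ on $\mathbb R^{S^k}$. Otherwise increase $k$ by one and go to Step 1.

Step 1 solves $n+1$ linear programs. The algorithm uses neither $s$ nor $p$. By Proposition 2.5, it remains to analyze $T$ on $\mathcal C$, which can have $2^s$ elements.

### 3.2. Gains around a fixed support.

Fix $S\in\mathcal C$. Write $x=x(S)$, $h=x-x^\star$, $r=b-Ax$ and $B=\{j:r_j=0\}$. Let $\mathcal G_S$ be the $\sigma$-field generated by $\operatorname{sign}(r)$ and $(\varepsilon_j)_{j\in B}$.

**Lemma 3.1.** *Almost surely, $|B|=|S|$, the point $x$ is $\mathcal G_S$-measurable, and so is the unique subgradient $G=-A^Tw/m$ at $x$ with $G_S=0$. Given $\mathcal G_S$, the $|r_j|$ with $j\notin B$ are independent, with densities*

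$$p_j(t)=\frac{2\,p(A_jh+w_jt)}{1-w_j\Psi(A_jh)},\qquad t>0 .$$

*Proof.* The point $x$ is extreme in the set of minimizers, so the submatrix $A_{B,S}$ has rank $|S|$. Since $b$ has a density, $|B|=|S|$ almost surely. Then $b_B$ determines $x$, and $G_S=0$ determines $w_B$.

The increments of $f$ near a point depend only on the signs of its residuals. By convexity, so does the property of being the lexicographically smallest minimizer. Consequently, for a sign pattern with this property and given $b_B$, the event that $x(S)$ has that pattern is an intersection of one sign condition on each $\varepsilon_j$, $j\notin B$. ∎

Let

$$y^S=x-G,\qquad \pi_i^S=(y_i^S)^2/2,\qquad D(v)=f(x+v)-f(x)-\langle G,v\rangle .$$

The number $\pi_i^S$ is a $\mathcal G_S$-measurable prediction of the gain of $i$. Put $u_i=-y_i^S$ for $i\in S$ and $u_i=y_i^S$ for $i\notin S$. For $K\subseteq M$, let $v_K=\sum_{i\in K}u_i\boldsymbol e_i$. Then

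$$x+v_K\in\mathbb R^{S\triangle K},\qquad (G+v_K)_{S\triangle K}=0. \tag{3.1}$$

Set $\tau=\Theta^am^{-5/4}$, where $a$ is a large absolute constant fixed before $c_*$. Let $\mathcal P_S\in\mathcal G_S$ be the event that

$$\|h\|\le4\delta\sqrt s,\qquad \max_{i\in M}|u_i|\le4\delta,\qquad \big|\mathbb E[D(v_K)\mid\mathcal G_S]-\tfrac12\|v_K\|^2\big|\le|K|\tau\quad\forall K\subseteq M .$$

For $K\subseteq M$ and $i\in M\setminus K$, let $X_{K,i}$ be $D(v_{K\cup\{i\}})-D(v_K)$ minus its conditional mean given $\mathcal G_S$. Let $Y_S$ be the least integer $q\ge0$ such that $|X_{K,i}|\le(|K|+1+q)\tau$ for all such $K$ and $i$.

**Lemma 3.2.** *The following statements hold almost surely for each $S\in\mathcal C$.*

(i) *$\mathcal E\cap\mathcal Z\subseteq\mathcal P_S$.*

(ii) *On $\mathcal P_S$, $\mathbb P(Y_S\ge q\mid\mathcal G_S)\le(mn)^{-3q}$ for all integers $q\ge1$.*

(iii) *On $\mathcal E\cap\mathcal P_S$, for all $K\subseteq M$, $S'\in\mathcal C$ and $i\in M$,*

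$$0\le f(x+v_K)-g(S\triangle K)\preceq\kappa\,(|K|+1)^{1/2}m^{-5/4}, \tag{3.2}$$

$$|\Delta_i(S')-\pi_i^S|\le(4|S\triangle S'|+4+Y_S)\,\tau. \tag{3.3}$$

*Proof.* Write $k=|K|$. With $t_j=A_jv$, we have $D(v)=\frac1m\sum_jd_j(v)$, where

$$d_j(v)=2(w_jt_j-|r_j|)_+\quad(j\notin B),\qquad d_j(v)=|t_j|+w_jt_j\quad(j\in B). \tag{3.4}$$

If $\|h\|\le4\delta\sqrt s$, then $\max_j|A_jh|\preceq sm^{-1/2}$ is small. Hence $p_j\le C$ and $|p_j(t)-1|\le C(|A_jh|+t)$.

(i). The first two conditions of $\mathcal P_S$ follow from Proposition 2.5(i) and (2.11). For $j\notin B$, integration gives

$$\mathbb E[d_j(v)\mid\mathcal G_S]=\tfrac12\big(t_j^2+w_jt_j|t_j|\big)+O\big(t_j^2(|A_jh|+|t_j|)\big).$$

Take $v=v_K$, sum over $j$, and use (2.3) and (2.9). We obtain

$$\big|\mathbb E[D(v)\mid\mathcal G_S]-\tfrac12\|v\|^2\big|\preceq m^{-1/2}\|v\|_1^2+\big(m^{-1/4}+\|h\|+\|v\|\big)\|v\|^2+\frac sm\|v\|_1,$$

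where the last term accounts for $j\in B$. Now $\|v\|^2\preceq k/m$, $\|v\|_1\preceq km^{-1/2}$ and $k\le s\le m^{1/4}$. So the right side is $\preceq km^{-5/4}$, and it is at most $k\tau$ for large $a$.

(ii). For $j\notin B$, the variables $(d_j(v_{K\cup\{i\}})-d_j(v_K))/m$ are conditionally independent and bounded by $2|u_iA_{ji}|/m\preceq m^{-3/2}$. They vanish unless $|r_j|\le|A_jv_K|+|u_iA_{ji}|$. The conditional variance of $X_{K,i}$ is therefore $\preceq(k+1)^{1/2}m^{-5/2}$.

For large $a$ and $z\ge k+1$, Bernstein's inequality gives $\mathbb P(|X_{K,i}|>z\tau\mid\mathcal G_S)\le(mn)^{-6z}$. Thus

$$\mathbb P(Y_S\ge q\mid\mathcal G_S)\le\sum_{k\ge0}s^{k+1}(mn)^{-6(k+q)}\le(mn)^{-3q}.$$

(iii). Let $J=S\triangle K$ and $z=x+v_K$. By (2.10) and (3.1), any subgradient $G'$ at a point $x'\in\mathbb R^J$ with $\|x'-z\|\le\delta$ satisfies

$$\|G'_J-(x'-z)\|\le\epsilon,\qquad \epsilon\preceq s^{1/2}(k+1)^{1/4}m^{-3/4}.$$

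Since $3\epsilon\le\delta$, Lemma 2.4 gives (3.2).

For (3.3), take $K=(S\triangle S')\setminus\{i\}$. The definitions of $\mathcal P_S$ and $Y_S$ show that $f(x+v_{K\cup\{i\}})-f(x+v_K)$ is within $(3k+2+Y_S)\tau$ of $G_iu_i+u_i^2/2$. This last number is $\pi_i^S$ if $i\in S$ and $-\pi_i^S$ otherwise. By (3.2), replacing the two values of $f$ by the corresponding values of $g$ costs at most $(k+1)\tau$. ∎

### 3.3. Separation from the threshold.

For $i\in M$, define

$$\Gamma_i=\min_{S\in\mathcal C,\ i\notin S}V(S)-\min_{S\in\mathcal C,\ i\in S}V(S).$$

Let $\mathcal Q$ be the event that, for every $k\le|M|$, the $k$th smallest of the numbers $|\Gamma_i|$ exceeds $100k\tau$.

**Lemma 3.3.** *We have $\mathbb P(\mathcal E\cap\mathcal Z\cap\mathcal Q^c)\preceq\kappa$.*

*Proof.* Fix $i\in M$ and $0<\beta\le\lambda/10$. Let $\mathcal B\subseteq\mathbb R^m$ be the set of noise vectors for which $\mathcal E$ and $\mathcal Z$ hold and $|\Gamma_i|\le\beta$.

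The number $\Gamma_i$ lies between the smallest and the largest value of $\Delta_i(S)-\lambda$ over $\mathcal C$. By Proposition 2.5(i), on $\mathcal B$ all these gains are at least $0.88\lambda$. Moreover, all the coefficients $x_i(S\cup\{i\})$, $S\in\mathcal C$, have a common sign and have modulus in $[0.9\delta,1.1\delta]$.

Consider a line $\{\varepsilon+tA^i:t\in\mathbb R\}$. Along it, $g(S)$ is constant if $i\in S$. If $i\notin S$, then $g(S)$ is a convex function $\phi_S(t)$ with minimum value $g(S\cup\{i\})$, and $x_i(S\cup\{i\})=t-t_S$ for a minimizer $t_S$ of $\phi_S$.

Let $t<t'$ give two points of $\mathcal B$ with positive common sign, and let $S$ attain the first minimum in $\Gamma_i$ at $t'$. Then $t_S<t$, and convexity gives

$$2\beta\ge\Gamma_i(t')-\Gamma_i(t)\ge\phi_S(t')-\phi_S(t)\ge(t'-t)\frac{0.88\lambda}{1.1\delta}=0.4\,\delta\,(t'-t).$$

The negative sign is symmetric. So $\mathcal B$ meets each such line in a set of parameters of measure at most $10\beta/\delta$.

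Let $P$ be the density of $\varepsilon$. On almost every line, $P$ is bounded by its total variation along that line. By Fubini's theorem,

$$\mathbb P(\mathcal B)\le\frac{10\beta}\delta\,\mathbb E\Big|\sum_jA_{ji}\frac{p'}p(\varepsilon_j)\Big|\le\frac{10\beta}{\delta}\|A^i\|\sqrt{\mathcal I}\le C\beta m .$$

The final bound is trivial for $\beta>\lambda/10$.

If $\mathcal Q$ fails, then for some integer $0\le l\le\log_2s$ at least $2^l$ indices satisfy $|\Gamma_i|\le200\cdot2^l\tau$. Markov's inequality bounds the probability in the lemma by $C(1+\log_2s)\,s\tau m\preceq\kappa$. ∎

### 3.4. Convergence to a global minimizer.

Let $\hat S$ minimize $V$ on $\mathcal C$, with ties broken in a fixed order. Then

$$V(\hat S\triangle\{i\})-V(\hat S)=|\Delta_i(\hat S)-\lambda|\ge|\Gamma_i|,\qquad i\in M. \tag{3.5}$$

We now transfer Lemma 3.2 to this random support. Define the *predicted margins* by $\xi_i^S=\pi_i^S-\lambda$ for $i\in M\cap S$ and $\xi_i^S=\lambda-\pi_i^S$ for $i\in M\setminus S$. Let $E_S(q)\in\mathcal G_S$ be the event that $\mathcal P_S$ holds and, for every $k\le|M|$, the $k$th smallest predicted margin is at least $(100k-4-q)\tau$.

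**Lemma 3.4.** *For every integer $q\ge0$,*

$$\sum_{S\in\mathcal C}\mathbb P(E_S(q))\le4(mn)^q. \tag{3.6}$$

*Moreover, outside an event of probability $\preceq\kappa$, the events $\mathcal E$, $\mathcal Z$, $\mathcal Q$ and $E_{\hat S}(0)$ hold and $Y_{\hat S}=0$.*

*Proof.* Suppose that $\mathcal E$, $\mathcal P_S$ and $\mathcal P_{S'}$ hold and that $Y_S=Y_{S'}=0$. Put $k=|S\triangle S'|$. Comparing both predictions with $\Delta_i(S')$ through (3.3), we find

$$|\pi_i^S-\pi_i^{S'}|\le(4k+8)\tau\quad(i\in M),\qquad \xi_i^S+\xi_i^{S'}\le(4k+8)\tau\quad(i\in S\triangle S'). \tag{3.7}$$

Assume also $E_S(q)$, $E_{S'}(q)$ and $k\ge1$. Some $i\in S\triangle S'$ has $\xi_i^S\ge(100k-4-q)\tau$, while $\xi_i^{S'}\ge(96-q)\tau$. Then (3.7) forces $k\le q$.

Hence, on $\mathcal E$, at most $(s+1)^q$ supports satisfy both $E_S(q)$ and $Y_S=0$. Since $E_S(q)\in\mathcal G_S$, Lemma 3.2(ii) yields

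$$\sum_S\mathbb P(E_S(q))\le2\sum_S\mathbb P(E_S(q),\,Y_S=0)\le2\big((s+1)^q+2^s\,\mathbb P(\mathcal E^c)\big),$$

which proves (3.6).

On $\mathcal E\cap\mathcal Z\cap\mathcal Q$, Lemma 3.2(i), (3.3) and (3.5) show that $E_{\hat S}(Y_{\hat S})$ holds. Therefore

$$\mathbb P(\mathcal E\cap\mathcal Z\cap\mathcal Q,\ Y_{\hat S}\ge1)\le\sum_{q\ge1}\sum_S\mathbb P(E_S(q),\,Y_S\ge q)\le\sum_{q\ge1}4(mn)^{-2q}\le\frac1m .$$

Lemma 3.3 completes the proof. ∎

**Theorem 3.5.** *There are an absolute constant $c_*$ and a constant $C_0=C_0(\sigma,p)$ with the following property. Let Assumptions 1 and 2 hold, and let $\Theta=m\lambda\ge C_0\log(mn)$. Then, with probability at least $1-\Theta^{c_*}sm^{-1/4}$ over $A$ and $\varepsilon$:*

(i) *all global minimizers of (1.1) have the same support $\hat S$;*

(ii) *$\hat S$ is the only stable support with at most $2s$ elements;*

(iii) *Algorithm 3.1 stops after at most $3+\log_2s$ executions of Step 1 and outputs a global minimizer of (1.1).*

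*Proof.* We may assume (2.1), since otherwise the claim is empty. Suppose that $A\in\mathcal D$ and that the events of Lemmas 2.2 and 3.4 hold. The exceptional probability is $\preceq\kappa$.

By (3.5) and $\mathcal Q$, $T(\hat S)=\hat S$. Let $S\in\mathcal C$ with $k=|S\triangle\hat S|\ge1$. By (3.3),

$$|\Delta_i(S)-\Delta_i(\hat S)|\le(4k+8)\tau\le12k\tau,\qquad i\in M .$$

If $\lambda$ lies between $\Delta_i(S)$ and $\Delta_i(\hat S)$, endpoints included, then $|\Gamma_i|\le12k\tau$ by (3.5). By $\mathcal Q$, fewer than $k/2$ indices have this property.

Every index of $T(S)\triangle\hat S$ has the property, so

$$|T(S)\triangle\hat S|<\tfrac12|S\triangle\hat S|. \tag{3.8}$$

If $S$ were stable, all $k$ indices of $S\triangle\hat S$ would have it, which is impossible. Together with Proposition 2.5(iii), this proves (ii). The support of a global minimizer is stable and has at most $2s$ elements by Lemma 2.2, which gives (i).

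Finally, $S^0$ is admissible by Lemma 2.2. Thus $S^1\in\mathcal C$ and $|S^1\triangle\hat S|\le s$, and (3.8) gives (iii). ∎

**Remark 3.1.** *By [6, Theorem 2.4], the output also globally minimizes the relaxation $f(x)+\lambda\sum_i\min\{1,|x_i|/\nu\}$ whenever $0<\nu<\lambda/L_f$, where $L_f$ is a Lipschitz constant of $f$. It need not be the oracle estimator: by Proposition 2.5(i), true entries of modulus at most $\delta/2$ are not selected.*

## 4. Sharpness of the conditions.

### 4.1. The exponent four.

**Theorem 4.1.** *Let the rows of $A$ be standard Gaussian, let the noise be as in Assumption 2, and let (2.1) hold with $2\le s\le n$. There is $x^\star$ with $s$ nonzero entries such that, with probability at least $C^{-1}s^2(\Theta m)^{-1/2}$, some stable support with at most $s$ elements does not minimize $V$.*

*Proof.* Fix $U$ with $|U|=s$, and draw $x_i^\star$, $i\in U$, independently and uniformly from $[\delta/2,3\delta/2]$. Then $M=U$. It suffices to prove the bound on average over this choice.

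Fix $A\in\mathcal D$ such that, for all distinct $i,i'\in U$, at least $m/100$ rows satisfy $A_{ji}\in[1,2]$ and $A_{ji'}\in[-2,-1]$. Such matrices have probability at least $1/2$. We construct an event for each pair $N\subseteq U$, and write $N=\{1,2\}$ for simplicity.

*Step 1: a reference vector.* If $S\supseteq N$, then changing $x^\star_N$ only translates $x(S)$. The residuals, $\mathcal G_S$, $D$ and the predicted margins outside $N$ are unchanged.

Apply Lemma 3.4 to the reference vector obtained by setting $x_1^\star=x_2^\star=4\delta$, and write $E_S^N$ for its event $E_S(0)$. With probability at least $9/10$, the events $\mathcal E$ and $\mathcal Z$ hold, and $E_S^N$ holds for some $S$ with $N\subseteq S\subseteq U$. Also $\sum_S\mathbb P(E_S^N)\le4$.

*Step 2: the interaction is large.* For such $S$, let

$$H_S(t_1,t_2)=D(-t_1\boldsymbol e_1-t_2\boldsymbol e_2)-D(-t_1\boldsymbol e_1)-D(-t_2\boldsymbol e_2).$$

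Given $\mathcal G_S$, $mH_S(\delta,\delta)$ is a sum of independent terms, each of modulus $\preceq\delta$. Take one of the rows singled out above, with $j\notin B$. By (3.4), whatever the sign $w_j$, its term is at most $-\delta$ if $|r_j|\le\delta/2$, and is zero if $|r_j|>2\delta$. On $E_S^N$, its variance is therefore at least $\delta^3/8$.

The Berry–Esseen theorem applies with error $\preceq m^{-1/4}$. It gives, on $E_S^N$,

$$\mathbb P\big(|H_S(\delta,\delta)|<\eta\mid\mathcal G_S\big)\le\frac1{100},\qquad \eta:=C^{-1}\delta^{3/2}m^{-1/2}\le\tau .$$

So, with probability at least $1/2$, the events $\mathcal E$ and $\mathcal Z$ hold and some $S$ satisfies $E_S^N$ and $|H_S(\delta,\delta)|\ge\eta$. This event, and the first such $S$, do not depend on $x^\star_N$.

*Step 3: the two remaining entries.* Return to the actual vector $x^\star$, and put $\alpha_i=\Delta_i(S)-\lambda$ for $i\in N$. Each $\alpha_i$ is a convex function of $x_i^\star$ and does not depend on the other entry of $x^\star_N$.

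By Proposition 2.5(i), $|\alpha_i|\le4\lambda$ on $[0,2\delta]$, with $\alpha_i<-\lambda/2$ at $\delta/2$ and $\alpha_i>\lambda/2$ at $3\delta/2$. Hence $\alpha_i$ is $8\delta$-Lipschitz on $[\delta/2,3\delta/2]$. It falls in any given subinterval of $(-\eta,\eta)$ of length $\eta/4$ with probability at least $\eta/(32\delta^2)$. We require

$$\begin{cases}\alpha_1,\alpha_2\in(0,\eta/4)&\text{if }H_S(\delta,\delta)\le-\eta,\\ \alpha_1\in(-\eta/2,-\eta/4),\ \ \alpha_2\in(-\eta/4,0)&\text{if }H_S(\delta,\delta)\ge\eta.\end{cases}$$

We also require $Y_S=0$ for the actual vector. By Lemma 3.2 and $\sum_S\mathbb P(E^N_S)\le4$, this removes probability at most $4(mn)^{-3}$. The resulting event $W_N$ has probability at least

$$\tfrac12\big(\eta/(32\delta^2)\big)^2-4(mn)^{-3}\ge C^{-1}(\Theta m)^{-1/2}.$$

*Step 4: a nonoptimal stable support.* On $W_N$, (3.3) gives $|\xi_i^S|\le5\tau$ for $i\in N$, and hence $|x_i(S)-\delta|\preceq m^{-3/4}$. By (2.10), the partial derivatives of $H_S$ on $[0,2\delta]^2$ have modulus $\preceq s^{1/2}m^{-3/4}$. Together with (3.2), this yields

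$$V(S\setminus N)-V(S)=\alpha_1+\alpha_2+H,\qquad |H-H_S(\delta,\delta)|\preceq\kappa m^{-5/4},$$

and the last error is at most $\eta/10$. Also $V(S\setminus\{i\})-V(S)=\alpha_i$ for $i\in N$.

In the first case of Step 3, no change of one index in $N$ improves $S$, but $V(S\setminus N)<V(S)$. In the second case, no such change improves $S\setminus\{2\}$, but $V(S\setminus\{1\})<V(S\setminus\{2\})$.

In both cases, changing an index of $U\setminus N$ increases $V$, by (3.3) and $\xi_i^S\ge96\tau$. Adding an index outside $U$ increases $V$ by Proposition 2.5(i). We have found a nonoptimal stable support.

*Step 5: the events are disjoint.* Suppose that $W_N$ and $W_{N'}$ hold with supports $S$ and $S'$, and let $k=|S\triangle S'|$. By (3.7), $\xi_i^S\le(4k+13)\tau$ on $S\triangle S'$. If $k\ge3$, this contradicts $E_S^N$, which provides an index there with $\xi_i^S\ge(100(k-2)-4)\tau$.

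So $k\le2$. An index $i\in N'\setminus N$ would then satisfy $|\xi_i^S|\le21\tau$ by (3.7), again contradicting $E_S^N$. Hence $N=N'$. Summing over the $\binom s2$ pairs completes the proof. ∎

**Remark 4.1.** *Let $\Theta$ be polylogarithmic in $m$. If $m\ge s^{4+\epsilon}$ for a fixed $\epsilon>0$, then a nonoptimal stable support of size at most $2s$ has polynomially small probability, uniformly in $x^\star$. If $m\le s^4$ and $m$ is large, Theorem 4.1 with $\lfloor m^{1/4}\Theta^{-c_*}\rfloor$ nonzero entries gives probability at least $\Theta^{-2c_*-1}$. The exponent is sharp in this sense. We do not prove that this probability tends to one, and Theorem 4.1 is not a lower bound on the running time of general algorithms.*

### 4.2. Correlated designs.

**Proposition 4.2.** *Fix $\vartheta\in(0,1)$ and an integer $d\ge5$. Let $s=n$, $m=n^d$ and $\lambda=(\log m)^2/m$. Let the noise be $N(0,2/\pi)$ and the rows be $N(0,\Sigma)$, and round the data to multiples of $m^{-3}$. Suppose that a polynomial-time algorithm finds a global minimizer of (1.1) with probability at least $2/3$ whenever $\|\Sigma-I_n\|\le\vartheta$ and $\|x^\star\|\le1$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

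*Proof.* Let $W$ be the adjacency matrix of a cubic graph on $n$ vertices, with independence number $\alpha\ge n/4$. Put $\theta=\vartheta/6$ and $\Sigma=(I_n-\theta W)^{-1}$. Let every entry of $x^\star$ equal $t=\sqrt{2\lambda/(1+\theta)}$. These choices are allowed for large $n$.

Estimate (2.6) does not use isotropy. With (2.2), it shows that, with probability tending to one,

$$f(x^\star+h)-f(x^\star)=\tfrac12h^T\Sigma h+o(n\lambda)\quad\text{uniformly for }\|h\|\le10\sqrt{n\lambda}.$$

Rounding is absorbed in the error term. By convexity, the minimizers of $f$ on every $\mathbb R^S$ lie in this ball around $x^\star$.

Let $K=S^c$, and let $e(K)$ be the number of edges inside $K$. By the Schur complement formula and the Neumann series, the minimum of the quadratic term over $x^\star+h\in\mathbb R^S$ is

$$\tfrac12t^2\,\mathbf 1^T(I-\theta W_{KK})^{-1}\mathbf 1\ \ge\ \tfrac12t^2\big(|K|+2\theta e(K)\big),$$

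with equality if $K$ is independent. Therefore

$$V(S)-f(x^\star)-\lambda n\ge-\tfrac12\theta t^2\big(|K|-2e(K)\big)-o(n\lambda),$$

with equality up to $o(n\lambda)$ for independent $K$.

The complement $K$ of an optimal support thus satisfies $|K|-2e(K)\ge\alpha-o(n)$. Deleting one endpoint of each edge in $K$ leaves an independent set of size $(1-o(1))\alpha$. By [1], approximating $\alpha$ in cubic graphs within some fixed factor greater than one is NP-hard. ∎

## 5. Conclusions.

For isotropic sub-Gaussian designs and regular noise, we have shown that a global minimizer of (1.1) can be computed in polynomial time, with high probability, without any lower bound on the true coefficients. The guarantee holds for $m\ge s^4\,\mathrm{polylog}(mn)$ when $m\lambda$ is polylogarithmic and at least $C_0\log(mn)$. In this range, a support of size at most $2s$ that cannot be improved by changing one variable is globally optimal. The exponent 4 is sharp for this property in the sense of Remark 4.1, and a small fixed correlation among the variables can make the problem NP-hard. Whether a different polynomial-time method solves the isotropic problem exactly when $m$ is much smaller than $s^4$ remains open.
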